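# The Almost Sure Local Behaviour of Sequential Quadratic Programming with Bounded BFGS Matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** Stoer and Tapia showed that an SQP method with a constant positive definite matrix and a constant stepsize is repelled by Kuhn-Tucker points that violate the second order necessary condition. We treat Powell's damped BFGS method, whose matrices depend on the iterates. We consider infinite runs that converge to a point with independent constraint gradients, keep the matrices and their inverses bounded, and eventually use a stepsize $\lambda\in(0,2)$. The problem functions are entire (for instance polynomial), and we assume either a curvature condition on the constraints or generic damping and backtracking parameters. Then, for almost all initial points and matrices, the nonzero eigenvalues of the reduced Hessian of the Lagrangian, relative to the reduced BFGS matrix, accumulate only within distance $|1-\lambda|$ of $1$. Hence the limit satisfies the second order necessary condition, and for $\lambda=1$ a nonsingular reduced Hessian is recovered exactly. The bound $|1-\lambda|$ is sharp.

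**Subject classification:** AMS: 90C55, 90C53, 65K05.

## 1. Introduction

We study sequential quadratic programming (SQP) for the problem

$$(P)\qquad \min f(x)\quad\text{subject to}\quad g(x)=0,$$

where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are of class $C^3$ and $1\le m<n$. Let $L(x,u):=f(x)+u^Tg(x)$ and $W(x,u):=D_x^2L(x,u)$. By a *K.-T. point* we always mean a point $x_*$ such that

$$(A)\qquad g(x_*)=0,\qquad \operatorname{rank}Dg(x_*)=m,\qquad \nabla_xL(x_*,u_*)=0\ \text{ for some }u_*.$$

Let the columns of $Z_*$ be an orthonormal basis of the nullspace of $Dg(x_*)$, and put $W_*:=W(x_*,u_*)$ and $V_*:=Z_*^TW_*Z_*$. The *second order necessary (sufficient) condition* says that $V_*$ is positive semidefinite (definite).

Given $x_k$ with $\operatorname{rank}Dg(x_k)=m$ and a symmetric positive definite $B_k$, the method computes

$$(1.1)\qquad \begin{pmatrix}B_k&Dg(x_k)^T\\ Dg(x_k)&0\end{pmatrix}\begin{pmatrix}d_k\\ v_k\end{pmatrix}=-\begin{pmatrix}\nabla f(x_k)\\ g(x_k)\end{pmatrix},\qquad s_k:=\lambda_kd_k,\quad x_{k+1}:=x_k+s_k.$$

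It stops if $d_k=0$. Otherwise let

$$y_k:=\nabla_xL(x_{k+1},v_k)-\nabla_xL(x_k,v_k),\qquad b_k:=B_ks_k,\qquad \eta_k:=y_k^Ts_k/b_k^Ts_k.$$

Powell's damped BFGS update [13] is

$$(1.2)\qquad B_{k+1}:=B_k-\frac{b_kb_k^T}{b_k^Ts_k}+\frac{\hat y_k\hat y_k^T}{\hat y_k^Ts_k},\qquad \hat y_k:=\theta_ky_k+(1-\theta_k)b_k,$$

where $\theta_k:=1$ if $\eta_k\ge\sigma_k$, and $\theta_k:=(1-\sigma_k)/(1-\eta_k)$ otherwise. The thresholds $\sigma_k$ lie in an interval $[\sigma_-,\sigma_+]$ with $0<\sigma_-<\sigma_+<1$. Powell takes $\sigma_k\equiv0.2$.

The stepsizes have the form $\lambda_k=\bar\lambda_k\beta^{i_k}$. Here $\{\bar\lambda_k\}$ is a prescribed sequence of trial steps in a compact subset of $(0,2)$, $0<\beta<1$, and the integers $i_k\ge0$ may be chosen by any rule. We set

$$(1.3)\qquad \mu:=\inf\Big\{\nu>0:\ \sup_{l\ge k\ge0}\ \nu^{k-l}\prod_{i=k}^{l-1}|1-\bar\lambda_i|<\infty\Big\}.$$

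Always $\mu<1$. If $\bar\lambda_k\to\lambda$, then $\mu=|1-\lambda|$. For periodic trial steps, $\mu$ is the geometric mean of the numbers $|1-\bar\lambda_k|$.

Stoer and Tapia [15, Theorems 1 and 2] analysed (1.1) with $B_k\equiv B$ and $\lambda_k\equiv\lambda$. They proved that a K.-T. point satisfying the sufficient condition is attractive for small $\lambda$. They also proved that one violating the necessary condition is repulsive, in the sense that the Jacobian of $x_k\mapsto x_{k+1}$ has spectral radius greater than one. For variable matrices they rederived the criteria for superlinear convergence of Boggs, Tolle and Wang [3] and of Powell [13].

Their stability argument does not extend to (1.2). The matrices now react to the iterates, and the map $(x_k,B_k)\mapsto(x_{k+1},B_{k+1})$ is not defined at a K.-T. point. Our aim is to find what replaces the two stability theorems for this method.

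We call a run *tame* if

1. it is infinite and converges to a point $x_*$ with $\operatorname{rank}Dg(x_*)=m$;
2. the matrices $B_k$ and $B_k^{-1}$ are bounded;
3. $\lambda_k=\bar\lambda_k$ for all large $k$.

Condition 2 is the hypothesis of Han's global convergence theorem [8]. It is stronger than the bound (3.10) of [15], and in Theorems 1 and 2 below it is assumed, not proved. In a tame run $d_k\to0$, so $x_*$ is a K.-T. point and $v_k\to u_*$. Put $A_k:=Z_*^TB_kZ_*$ and

$$\chi_k:=\max\{|1-a|:\ a\text{ a nonzero eigenvalue of }A_k^{-1}V_*\},$$

with $\chi_k:=0$ if $V_*=0$.

Our main result, Theorem 2, concerns *entire* $f$ and $g$, that is, functions given by everywhere convergent power series. It states that for almost all $(x_0,B_0)$ every tame run satisfies

$$(1.4)\qquad \limsup_{k\to\infty}\chi_k\le\mu.$$

This holds for all choices of $\{\bar\lambda_k\}$, $\beta$ and $\{\sigma_k\}$ under the curvature condition

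(C) there are $\bar x$ and $w$ such that $g(\bar x)=0$, $\operatorname{rank}Dg(\bar x)=m$, and $g_1''(\bar x)w,\dots,g_m''(\bar x)w$ are linearly independent.

Without (C), it holds for constant trial steps and almost all $\beta$ and $\{\sigma_k\}$. The matrix $W_*$ may be indefinite, $V_*$ may be singular, and the K.-T. points need not be isolated.

Since $\mu<1$, (1.4) excludes negative eigenvalues of $V_*$. So tame runs almost surely avoid all K.-T. points that violate the necessary condition. If $\mu=0$ and $V_*$ is nonsingular, (1.4) gives $Z_*^T(B_k-W_*)Z_*\to0$, whereas the criteria of [3, 13] control $B_k-W_*$ in only one direction per step. Theorem 3 is a converse for constant stepsizes $\lambda\ne1$: every K.-T. point satisfying the sufficient condition attracts an open set of initial data, and the bound in (1.4) is sharp at each such point.

Almost sure avoidance of saddle points is known for first order methods. See Lee et al. [9] and, for line searches and variable stepsizes, Muşat and Boumal [11, 12]. We follow their scheme of constructing local null sets and pulling them back along the iteration. Their stable set theorems require iteration maps that are close to linear near the limit, and so do not apply to (1.2).

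As for the matrices, Ge and Powell [7] proved that, without constraints and with unit steps, the BFGS matrices converge when the iterates tend to a minimizer with positive definite Hessian. The limit need not be that Hessian; see also Boggs and Tolle [1]. Conn, Gould and Toint [5] obtain the true Hessian for the symmetric rank one update by assuming uniformly linearly independent steps. We assume nothing about the directions of the steps.

## 2. Properties of the Iteration Map

We begin with some identities. Put

$$W_k:=\int_0^1W(x_k+\tau s_k,v_k)\,d\tau,\qquad r_k:=(W_k-B_k)d_k,\qquad \omega_k:=\frac{\|r_k\|}{\|d_k\|},$$

$$p_k:=d_{k+1}-(1-\lambda_k)d_k,$$

$$N_k:=\lambda_k\int_0^1Dg(x_k+\tau s_k)\,d\tau+(1-\lambda_k)Dg(x_{k+1})-Dg(x_k).$$

Then $y_k=W_ks_k$ and, locally, $N_k=O(\|d_k\|)$. We also have

$$B_{k+1}d_k=B_kd_k+\theta_kr_k,\qquad \nabla_xL(x_{k+1},v_k)=\lambda_kr_k-(1-\lambda_k)B_kd_k.$$

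Inserting these in (1.1) at index $k+1$ gives

$$(2.1)\qquad \begin{pmatrix}B_{k+1}&Dg(x_{k+1})^T\\ Dg(x_{k+1})&0\end{pmatrix}\begin{pmatrix}p_k\\ v_{k+1}-v_k\end{pmatrix}=-\begin{pmatrix}(\lambda_k+(1-\lambda_k)\theta_k)\,r_k\\ N_kd_k\end{pmatrix}.$$

If $\theta_k=1$, the factor in front of $r_k$ equals $1$, and

$$(2.2)\qquad r_{k+1}=(W_{k+1}-B_{k+1})p_k+(1-\lambda_k)(W_{k+1}-W_k)d_k,$$

$$(2.3)\qquad B_{k+1}-B_k=U(B_k,d_k,r_k),\qquad U(B,d,r):=\frac{(Bd+r)(Bd+r)^T}{d^TBd+d^Tr}-\frac{Bdd^TB}{d^TBd}.$$

For $\nu>\mu$, the weights $\alpha_k:=\sum_{l\ge k}\nu^{k-l}\prod_{i=k}^{l-1}|1-\bar\lambda_i|$ satisfy

$$(2.4)\qquad 1\le\alpha_k\le\text{const},\qquad |1-\bar\lambda_k|\,\alpha_{k+1}\le\nu\alpha_k.$$

For positive definite $B$ and symmetric $W$ define

$$\psi(B,W):=\operatorname{tr}(B^{-1}W)+\ln\det B,\qquad \varphi(B,W):=\|I-B^{-1/2}WB^{-1/2}\|_1,$$

where $\|\cdot\|_1$ is the sum of the singular values. Up to a term independent of $B$, $\psi$ is the potential of Rodomanov and Nesterov [14], a relative of that of Byrd and Nocedal [4]. The use of $\varphi$ is suggested by Fletcher's eigenvalue monotonicity [6]. We need both for indefinite $W$.

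**Lemma 1.** *Let $B_+$ arise from $B$ by (1.2) with $s\neq0$, $y=Ws$ and threshold $\sigma$. Define $q$ by $(\eta-1)^2+q=(y-b)^TB^{-1}(y-b)/b^Ts$. Then $q\ge0$. If $\eta\ge\sigma$, then*

$$\psi(B_+,W)-\psi(B,W)=1-\eta+\ln\eta-q/\eta,\qquad \varphi(B_+,W)-\varphi(B,W)\le-|1-\eta|+q/\eta.$$

*If $\eta<\sigma$, then $\psi(B_+,W)-\psi(B,W)\le1-\sigma+\ln\sigma$.*

**Proof:** The assertions are invariant under linear changes of variables. So let $B=I$, and let $s$ be the first unit vector. With $\hat\eta:=\max(\eta,\sigma)$,

$$W=\begin{pmatrix}\eta&z^T\\ z&W_{22}\end{pmatrix},\qquad B_+=\begin{pmatrix}\hat\eta&\theta z^T\\ \theta z&I+\theta^2zz^T/\hat\eta\end{pmatrix},\qquad q=\|z\|^2.$$

We have $\det B_+=\hat\eta$, and block inversion yields

$$\psi(B_+,W)-\psi(B,W)=\eta\Big(\frac1{\hat\eta}-1\Big)+\ln\hat\eta-\frac{\theta}{\hat\eta}\Big(2-\frac{\theta\eta}{\hat\eta}\Big)q.$$

Both claims on $\psi$ follow, since $0<\theta\le1$ and $\eta\le\hat\eta$.

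If $\theta=1$, then $B_+-W=\operatorname{diag}(0,X)$ with $X=I-W_{22}+zz^T/\eta$. The lower right block of $B_+^{-1}$ is $I$, so $B_+^{-1}(B_+-W)$ has the eigenvalues of $X$ together with $0$. Hence

$$\varphi(B_+,W)=\|X\|_1\le\|I-W_{22}\|_1+q/\eta.$$

Deleting off-diagonal blocks does not increase $\|\cdot\|_1$, so $|1-\eta|+\|I-W_{22}\|_1\le\varphi(B,W)$. ∎

We write $\xi=(x,B)$. Let $T_\lambda$ denote the map $\xi_k\mapsto\xi_{k+1}$ with stepsize $\lambda$ and $\theta=1$, and $T_{\lambda,\sigma}$ the map with $\theta=(1-\sigma)/(1-\eta)$. Each is defined wherever the matrix in (1.1) is nonsingular and no denominator vanishes. Null sets refer to Lebesgue measure.

Fix a K.-T. point $\bar x$, with associated matrices $\bar Z,\bar W,\bar V$, and numbers $c>1$, $\rho>\mu$, $\gamma>0$. The matrix

$$\bar K(B):=I-(\bar Z^TB\bar Z)^{-1}\bar V$$

is self-adjoint for the inner product given by $\bar Z^TB\bar Z$. For $\epsilon>0$, let $G_k$ be the open set of all $\xi$ with the following three properties, where $r$ is computed with the stepsize $\bar\lambda_k$:

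1. $\|x-\bar x\|<\epsilon$, $\ c^{-1}I\prec B\prec cI$, $\ 0<\|d\|<\epsilon^2$, and $\|r\|<\epsilon\|d\|$;
2. no eigenvalue of $\bar K(B)$ has modulus in $[\rho-\gamma,\rho+\gamma]$;
3. some eigenvalue $\kappa$ of $\bar K(B)$ satisfies $|\kappa|>\rho$ and $|\kappa-1|>\gamma$.

Let $S_j$ be the set of all $\xi_j$ whose orbit $\xi_{k+1}=T_{\bar\lambda_k}(\xi_k)$ satisfies $\xi_k\in G_k$ for all $k\ge j$.

**Lemma 2.** *There is an $\epsilon=\epsilon(\bar x,c,\rho,\gamma)>0$ for which every $S_j$ is a null set.*

**Proof:** The constants in this proof are independent of $j$, $k$, the orbits, and $\epsilon$, once $\epsilon$ is small. The matrices in (1.1) have uniformly bounded inverses on $G_k$. Along an orbit starting in $S_j$, (2.1) and (2.3) give

$$(2.5)\qquad p_k,\ v_{k+1}-v_k=O(\epsilon\|d_k\|),\qquad B_{k+1}-B_k,\ W_k-\bar W=O(\epsilon).$$

Choose $\mu<\nu<\nu_1<\rho$. Since $\|d_{k+1}\|\le(|1-\bar\lambda_k|+O(\epsilon))\|d_k\|$, (2.4) implies for small $\epsilon$ that

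$$(2.6)\qquad \|r_k\|\le\|d_k\|=O(\nu_1^{k-j}).$$

*Step 1: comparison of two orbits.* Take a second orbit $\xi_k'$ starting in $S_j$, and write $\Delta$ for unprimed minus primed quantities. In this proof let $A_k:=\bar Z^TB_k\bar Z$, $K_k:=\bar K(B_k)$, and

$$t_k:=A_k^{-1}\bar Z^T\Delta r_k,$$

$$h_k:=\|\Delta d_k\|+\|d_k'\|\big(\|\Delta B_k\|+\|\Delta x_k\|/\epsilon\big),\qquad D_k:=h_k+\|\Delta r_k\|.$$

The multiplier $v_k$ is a Lipschitz function of $(x_k,B_kd_k)$. The matrices $W_k$ and $N_k$ are Lipschitz functions of $(x_k,d_k,v_k)$. Therefore

$$(2.7)\qquad \Delta W_k,\ \Delta N_k=O(\|\Delta x_k\|+h_k).$$

Since $\|d_k'\|<\epsilon^2$, we also have

$$(2.8)\qquad \|d_k'\|\,\|\Delta x_{k+1}\|\le\|d_k'\|\,\|\Delta x_k\|+2\epsilon^2h_k=O(\epsilon h_k).$$

Put $\hat d:=d/\|d\|$ and $\hat r:=r/\|d\|$. Then $U(B,d,r)=U(B,\hat d,\hat r)$, and this function is smooth and vanishes for $\hat r=0$. So

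$$\Delta U=O\big(\|\Delta\hat r\|+\epsilon\|\Delta B\|+\epsilon\|\Delta\hat d\|\big).$$

Moreover $\|d'\|\|\Delta\hat d\|\le2\|\Delta d\|$ and $\|d'\|\|\Delta\hat r\|\le\|\Delta r\|+\epsilon\|\Delta d\|$. Hence

$$(2.9)\qquad \|d_k'\|\,\|\Delta B_{k+1}\|\le\|d_k'\|\,\|\Delta B_k\|+O(\|\Delta r_k\|+\epsilon h_k).$$

Now subtract the two systems (2.1). By (2.7), $\Delta(N_kd_k)=O(\epsilon h_k)$. By (2.5), (2.8) and (2.9), the difference of the two matrices, applied to the primed solution, is $O(\epsilon D_k)$. The solutions therefore differ by $O(D_k)$. Replacing $(x_{k+1},B_{k+1})$ by $(\bar x,B_k)$ in the unprimed matrix then costs another $O(\epsilon D_k)$, and we obtain

$$\Delta p_k=-\bar Zt_k+O(\epsilon D_k).$$

Together with $\Delta d_{k+1}=(1-\bar\lambda_k)\Delta d_k+\Delta p_k$, (2.8) and (2.9), this gives

$$h_{k+1}\le|1-\bar\lambda_k|\,h_k+O(\|\Delta r_k\|+\epsilon h_k).$$

By (2.7) and (2.8) it follows that $\|d_k'\|(\|\Delta W_k\|+\|\Delta W_{k+1}\|)=O(\epsilon D_k)$. Subtracting the two identities (2.2) now yields

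$$\Delta r_{k+1}=(B_k-\bar W)\bar Zt_k+O(\epsilon D_k).$$

Put $H_k:=\alpha_kh_k+C_1\|\Delta r_k\|$, where $C_1$ is a sufficiently large constant. Then $H_k$ is comparable to $D_k$, and $t_k=O(H_k)$. The last two displays and (2.4) give

$$H_{k+1}\le(\nu+O(\epsilon))H_k+O(\|t_k\|).$$

Thus there is a constant $C_2$ such that, for small $\epsilon$,

$$(2.10)\qquad t_{k+1}=K_kt_k+O(\epsilon H_k),\qquad H_{k+1}^2\le\nu_1^2H_k^2+C_2\|t_k\|^2.$$

*Step 2: an invariant cone.* We use an indefinite quadratic form, a standard device in hyperbolic dynamics (cf. [10]). Let $Q_k(t):=t^TA_k(K_k^2-\rho^2I)t$. By property 2,

$$Q_k(K_kt)-\rho^2Q_k(t)=t^TA_k(K_k^2-\rho^2I)^2t\ge a_0\|t\|^2,\qquad a_0:=\rho^2\gamma^2/c.$$

For $0<\delta\le a_0/C_2$ put $E_k:=Q_k(t_k)-\delta H_k^2$. By (2.5) and (2.10),

$$E_{k+1}-\rho^2E_k\ge(a_0-\delta C_2)\|t_k\|^2+\big(\delta(\rho^2-\nu_1^2)-O(\epsilon)\big)H_k^2\ge0,$$

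provided $\epsilon$ is small in relation to $\delta$. So $E_k\ge\rho^{2(k-j)}E_j$. But $E_k\le Q_k(t_k)=O(\nu_1^{2(k-j)})$ by (2.6). Hence $E_j\le0$ for any two points of $S_j$.

*Step 3: the measure of $S_j$.* Fix a matrix $B$ that occurs in $S_j$. Let $z$ be a unit eigenvector of $\bar K(B)$ for an eigenvalue $\kappa$ as in property 3. Suppose that $(x,B)$ and $(x',B)$ lie in $S_j$ and that $x-x'=\tau\bar Zz$ with $\tau\ne0$.

Differentiating (1.1) at $\bar x$ gives $D_xd(\bar x,B)\bar Z=\bar Z(\bar K(B)-I)$; this is contained in formula (2.8) of [15]. Consequently

$$\Delta d_j=\tau(\kappa-1)\bar Zz+O(\epsilon|\tau|),\qquad t_j=\tau\kappa(1-\kappa)z+O(\epsilon|\tau|),\qquad H_j=O(|\tau|).$$

It follows that $E_j\ge\tau^2\big(\rho^3\gamma^3/c-O(\epsilon)-O(\delta)\big)$. If first $\delta$ and then $\epsilon$ are chosen small, this is positive, contrary to Step 2.

So the section of $S_j$ at $B$ meets each line parallel to $\bar Zz$ at most once. As $S_j$ is a countable intersection of open sets, Fubini's theorem shows that it is null. ∎

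We must next pull the sets $S_j$ back to the initial data. Let $f$ and $g$ be entire. Then the formulae (1.1), (1.2) make sense for complex arguments. The domain of a finite composition of steps is obtained from a complex vector space by successively removing zero sets of holomorphic functions. If it is not empty, it is therefore open and connected, and it contains almost every real point. Considering minors, we see that *the derivative of such a composition attains its maximal rank at almost every real point.*

**Lemma 3.** *Let $f,g$ be entire and let (C) hold. For all $\lambda>0$ and $0<\sigma<1$, preimages of null sets under $T_\lambda$ and $T_{\lambda,\sigma}$ are null.*

**Proof:** It suffices to find, for each map, one point with nonsingular derivative. The map is then a local diffeomorphism almost everywhere.

Since $b=-\lambda\nabla_xL(x,v)$, we may regard $b$ and $\hat y$ as functions of $(x,s,v)$. Subscripts will denote their partial derivatives. Let $(\dot x,\dot B)$ lie in the kernel of the derivative, and let $\dot s,\dot v$ be the induced variations. Then $\dot s=-\dot x$. Differentiating $B_+s=\hat y$ and $\lambda g(x)+Dg(x)s=0$ gives

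$$J\begin{pmatrix}\dot x\\ \dot v\end{pmatrix}=0,\qquad J:=\begin{pmatrix}B_++\hat y_x-\hat y_s&\Gamma_1^T\\ \Gamma_2&0\end{pmatrix},$$

where $\Gamma_1:=\hat y_v^T$ and $\Gamma_2:=D^2g(x)[s]+(\lambda-1)Dg(x)$. Here $D^2g(x)[s]$ has the rows $s^Tg_i''(x)$. If $J$ is nonsingular, the variations of $x,s,v,b,\hat y$ all vanish, and (1.2) gives $\dot B=0$.

Suppose that

$$(2.11)\qquad \operatorname{rank}\Gamma_i=m\quad\text{and}\quad\Gamma_is\ne0\qquad(i=1,2).$$

Then $J$ is nonsingular exactly when its upper left block pairs $\ker\Gamma_1$ and $\ker\Gamma_2$ nondegenerately. Adding to $B$ a small symmetric matrix $X$ with $Xs=0$ leaves $s$ and $v$ unchanged and adds $X$ to that block.

The images of the two kernels in $\mathbf R^n/\mathbf Rs$ both have dimension $n-m$. Take a basis of their intersection, and extend it by vectors $z_i$ and $z_i'$ to bases of the two images. Define a symmetric form for which the first basis is orthonormal, $\langle z_i,z_i'\rangle=1$, and all other products vanish. It pairs the images nondegenerately and defines a matrix $X$ with $Xs=0$. A large multiple of this $X$ makes $J$ nonsingular. So $\det J$ is a nonzero polynomial in $X$, and it is nonzero for some arbitrarily small $X$.

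It remains to realize (2.11). Perturb $w$ in (C) so that also $Dg(\bar x)w\ne0$ and $D^2g(\bar x)[w]w\ne0$. Then choose $v$ with

$$\nabla_xL(\bar x,v)^Tw<0,\qquad w^TW(\bar x,v)w\ne0.$$

For small $\tau>0$ put $s:=\tau w$. The implicit function theorem gives $x=\bar x+O(\tau)$ with $\lambda g(x)+Dg(x)s=0$. As $b^Ts>0$, there is a positive definite $B$ with $Bs=b$, and $(s/\lambda,v)$ solves (1.1) at $(x,B)$. Here $y^Ts\neq0$, and $\eta$ and $\eta_v$ are $O(\tau)$, so both maps are defined. We find

$$\Gamma_1=\begin{cases}\tau D^2g(\bar x)[w]+O(\tau^2)&\text{for }T_\lambda,\\ -\sigma\lambda Dg(\bar x)+O(\tau)&\text{for }T_{\lambda,\sigma},\end{cases}$$

$$\Gamma_2=\begin{cases}\tau D^2g(\bar x)[w]+O(\tau^2)&\text{if }\lambda=1,\\ (\lambda-1)Dg(\bar x)+O(\tau)&\text{if }\lambda\ne1.\end{cases}$$

Thus (2.11) holds for small $\tau$. ∎

Without (C) the conclusion of Lemma 3 can fail. For a linear constraint, for instance, $T_1$ takes its values in a hyperplane. The next lemma avoids this difficulty by using the fact that the ranks of the iterates of a map become stationary.

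Let $\bar\lambda_k\equiv\lambda$ and $T:=T_\lambda$, so that $G:=G_k$ and $S:=S_j$ do not depend on the index. Fix $j$, exponents $i_0,\dots,i_{j-1}$, and a set $\mathcal I\subset\{0,\dots,j-1\}$. Let $\Psi(\xi,\beta,(\theta_k)_{k\in\mathcal I})$ be the result of $j$ steps from $\xi$ with stepsizes $\lambda\beta^{i_k}$. In these steps $\theta_k$ is a free variable for $k\in\mathcal I$ and equals $1$ otherwise.

**Lemma 4.** *If $f,g$ are entire and $S$ is null, then $\Psi^{-1}(S)$ is null.*

**Proof:** We may assume $S\ne\emptyset$, so that every power $T^l$ has a nonempty domain. The maximal rank of $DT^l$ is nonincreasing in $l$. Fix $l$ so large that this rank has reached its final value $R$.

The derivative of $F:=T^l\circ\Psi$ has rank at most $R$. For $\beta=1$ and all $\theta_k=1$, $F$ reduces to $T^{l+j}$, whose maximal rank is $R$. Hence $DF$ has rank $R$ almost everywhere. It suffices to show that $\Psi^{-1}(S)$ is null near each point $\pi\in\Psi^{-1}(S)$ with $\operatorname{rank}DF(\pi)=R$.

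At $\xi:=\Psi(\pi)$ the rank of $DT^l$ is $R$, and it is therefore $R$ nearby. By the rank theorem, $\xi$ has arbitrarily small neighbourhoods $\mathcal U$ for which $M:=T^l(\mathcal U)$ is an $R$-dimensional submanifold and $T^l:\mathcal U\to M$ is, in suitable coordinates, a projection of a product of cubes. Take $\mathcal U$ so small that $T^k(\mathcal U)\subset G$ for $0\le k<l$.

Every point of $\mathcal U$ that $T^l$ maps into $S$ then belongs to the null set $S$. By Fubini's theorem, $S\cap M$ is null in $M$ (empty if $R=0$). Near $\pi$, the map $F$ is a submersion into $M$, and it sends $\Psi^{-1}(S)$ into $S\cap M$. This proves the lemma. ∎

## 3. Analysis of Convergent Runs

We first describe all tame runs, with no exceptional set and no second order hypothesis. Put $e_k:=x_k-x_*$, $A_k:=Z_*^TB_kZ_*$ and $K_k:=I-A_k^{-1}V_*$.

**Theorem 1.** *Every tame run has the following properties.*

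*(a) $\theta_k=1$ for all large $k$, $\ e_{k+1}=(1-\lambda_k)e_k+o(\|e_k\|)$, and*

$$\sum_k\|(B_k-W_*)s_k\|^2/\|s_k\|^2<\infty.$$

*(b) All accumulation points of $\{K_k\}$ have the same eigenvalues outside $[-\mu,\mu]$, counted with multiplicity.*

**Proof:** Constants may now depend on the run.

(a) By (1.1), $v_k-u_*=O(\|e_k\|+\|d_k\|)$. So

$$\varepsilon_k:=\|W_k-W_*\|=O(\|e_k\|+\|d_k\|)\to0,$$

and $\omega_k$ and $\eta_k$ are bounded. In Lemma 1, applied with $W=W_k$, the quantity $(\eta_k-1)^2+q_k$ is comparable to $\omega_k^2$. Also $1-\sigma_k+\ln\sigma_k\le1-\sigma_++\ln\sigma_+<0$. Hence there is a $c_1>0$ such that, for damped and undamped steps alike,

$$\psi(B_{k+1},W_*)-\psi(B_k,W_*)\le-c_1\omega_k^2+O(\varepsilon_k).$$

Since $\psi(B_k,W_*)$ is bounded,

$$(3.1)\qquad \sum_{i<k}\omega_i^2=O\Big(1+\sum_{i<k}\varepsilon_i\Big)=o(k).$$

By (2.1), $p_k=O((\omega_k+\|d_k\|)\|d_k\|)$. Therefore

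$$(3.2)\qquad \|d_{k+1}\|\le\big(|1-\lambda_k|+O(\omega_k+\|d_k\|)\big)\|d_k\|.$$

The averages of $\omega_k+\|d_k\|$ tend to zero by (3.1). The inequality between the arithmetic and geometric means now gives

$$\limsup_k\|d_k\|^{1/k}\le\sup_k|1-\bar\lambda_k|<1.$$

So $\|d_k\|$, $\|e_k\|$ and $\varepsilon_k$ are summable, and (3.1) improves to $\sum\omega_k^2<\infty$. This proves the last assertion of (a). Since $\eta_k-1=O(\omega_k)\to0$, the damping eventually stops.

From (3.2) and (2.4) we obtain, for every $\nu_1>\mu$,

$$(3.3)\qquad \|d_l\|=O(\nu_1^{l-k}\|d_k\|)\qquad(l\ge k).$$

We have $(x_{k+1}+d_{k+1})-(x_k+d_k)=p_k=o(\|d_k\|)$. Summing and using (3.3) with $\nu_1<1$ gives $e_k+d_k=o(\|d_k\|)$. This completes (a). It also shows that $e_k$, $e_{k+1}$, $\varepsilon_k$ and $\varepsilon_{k+1}$ are $O(\|d_k\|)$.

(b) We consider only large $k$. The estimate for $\varphi$ in Lemma 1 gives

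$$\varphi(B_{k+1},W_*)-\varphi(B_k,W_*)\le-|1-\eta_k|+O(\omega_k^2+\varepsilon_k).$$

Therefore $\tau_k:=\omega_k^2+\|d_k\|+|1-\eta_k|$ is summable. Put

$$\zeta_k:=A_k^{-1}Z_*^Tr_k=O(\omega_k\|d_k\|),\qquad z_k:=Z_*^TB_kd_k/d_k^TB_kd_k=O(1/\|d_k\|).$$

By (2.3), $A_{k+1}-A_k=O(\omega_k)$ and, more precisely,

$$(3.4)\qquad A_{k+1}-A_k=A_k\zeta_kz_k^T+z_k\zeta_k^TA_k+O(\tau_k).$$

From (2.1) and (2.2),

$$p_k=-Z_*A_{k+1}^{-1}Z_*^Tr_k+O(\|d_k\|^2),\qquad r_{k+1}=(W_*-B_{k+1})p_k+O(\|d_k\|^2).$$

Combining these gives

$$(3.5)\qquad \zeta_{k+1}=K_k\zeta_k+O(\tau_k\|d_k\|).$$

We now show, in the spirit of [7], that components of $\zeta_k$ which would decay more slowly than $d_k$ must be negligible. Let $F\in C^\infty(\mathbf R)$ have compact support and vanish on $[-\nu,\nu]$ for some $\nu>\mu$. For positive definite $A$, the matrix $K=I-A^{-1}V_*$ is similar, through $A^{1/2}$, to a symmetric matrix. So $F(K)$ and $F'(K)$ are smooth functions of $A$.

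Let $a_k:=\|A_k^{1/2}F'(K_k)\zeta_k\|$. The matrix $K_k$ is self-adjoint with respect to $A_k$, and $F'$ vanishes on $[-\nu,\nu]$. Hence (3.5) gives

$$a_{k+1}\ge\nu a_k-O(\tau_k\|d_k\|).$$

Iterate this inequality, using $a_l=O(\|d_l\|)$ and (3.3) with $\mu<\nu_1<\nu$. The result is

$$\frac{a_k}{\|d_k\|}=O\Big(\sum_{l\ge k}(\nu_1/\nu)^{l-k}\tau_l\Big),$$

which is summable in $k$.

The derivative of $A\mapsto\operatorname{tr}F(K)$ in a direction $X$ is $\operatorname{tr}\big((I-K)F'(K)A^{-1}X\big)$, and $(I-K)F'(K)A^{-1}$ is symmetric. So (3.4) yields

$$\operatorname{tr}F(K_{k+1})-\operatorname{tr}F(K_k)=2z_k^T(I-K_k)F'(K_k)\zeta_k+O(\tau_k)=O\big(a_k/\|d_k\|+\tau_k\big).$$

Thus $\operatorname{tr}F(K_k)$ converges for every such $F$, which implies (b). ∎

For $\bar\lambda_k\equiv1$, part (a) says that every tame run satisfies the Boggs-Tolle-Wang condition and converges Q-superlinearly, whatever the inertia of $W_*$. We come to the main result.

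**Theorem 2.** *Let $f$ and $g$ be entire.*

*(a) Suppose that (C) holds, and fix $\{\bar\lambda_k\}$, $\beta$ and $\{\sigma_k\}$. For almost every $(x_0,B_0)$, no run stops with $d_k=0$, and every tame run satisfies $\limsup\chi_k\le\mu$.*

*(b) Suppose that $\bar\lambda_k\equiv\lambda\in(0,2)$; (C) is not required. For almost every $(x_0,B_0,\beta,\sigma_0,\sigma_1,\dots)$, every tame run satisfies $\limsup\chi_k\le|1-\lambda|$. Here the thresholds carry the product of the uniform distributions on $[\sigma_-,\sigma_+]$.*

*In both cases, outside the exceptional set, the limit of every tame run satisfies the second order necessary condition. If in addition $\mu=0$ and $V_*$ is nonsingular, then*

$$(3.6)\qquad \lim_kZ_*^T(B_k-W_*)Z_*=0.$$

**Proof:** We first construct countably many null sets. Fix rational numbers $c>1$, $\rho>\mu$ and $\gamma>0$. On the set of K.-T. points, the multiplier and the nullspace of $Dg$ vary continuously. So each K.-T. point $\bar x$ has a neighbourhood in this set whose points $x_*$ have two properties:

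- $\|x_*-\bar x\|<\epsilon(\bar x,c,\rho,\gamma)$, with $\epsilon$ as in Lemma 2;
- for $c^{-1}I\preceq B\preceq cI$, the ordered eigenvalues of $I-(Z_*^TBZ_*)^{-1}V_*$ and $\bar K(B)$ differ by less than $\gamma$.

Countably many of these neighbourhoods cover the K.-T. points. Let $\mathcal S$ consist of the sets $S_j$ belonging to their centres, for all $j,c,\rho,\gamma$. It is a countable family of null sets.

Consider a tame run with $\limsup\chi_k>\mu$. The matrices $A_k^{-1}V_*$ have constant rank, and the $A_k$ lie in a compact set of positive definite matrices. So the nonzero eigenvalues of $A_k^{-1}V_*$ stay away from zero. The common limiting eigenvalues in Theorem 1(b) therefore include a number $\kappa\ne1$ with $|\kappa|>\mu$.

Choose a rational $\rho\in(\mu,|\kappa|)$ different from the moduli of all these eigenvalues. For a small rational $\gamma$ and all large $k$, no eigenvalue of $K_k$ has modulus in $[\rho-2\gamma,\rho+2\gamma]$. Moreover, one eigenvalue has modulus greater than $\rho$ and distance greater than $2\gamma$ from $1$. Choose $c$ with $c^{-1}I\prec B_k\prec cI$ for all $k$. Since $d_k\to0$, $\omega_k\to0$, and eventually $\theta_k=1$ and $\lambda_k=\bar\lambda_k$, we conclude that

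$$(3.7)\qquad \xi_j\in S_j\quad\text{for some }j\text{ and some }S_j\in\mathcal S.$$

There are only countably many choices of $j$, $S_j$, the exponents $i_0,\dots,i_{j-1}$, and the set $\mathcal I$ of damped steps before $j$. Fix one such choice.

In case (a), $\xi_j$ is the image of $\xi_0$ under a fixed composition of maps covered by Lemma 3. So (3.7) confines $\xi_0$ to a null set. The same reasoning excludes $d_j=0$, because the feasible points at which $Dg$ has full rank form a null set.

In case (b), Lemma 4 confines $(\xi_0,\beta,(\theta_k)_{k\in\mathcal I})$ to a null set. Consider the map

$$(\xi_0,\beta,(\sigma_k)_{k\in\mathcal I})\mapsto(\xi_0,\beta,(\theta_k)_{k\in\mathcal I}).$$

Its Jacobian is triangular, since $\eta_k$ involves only the earlier thresholds. The diagonal entries are $1$ and $\partial\theta_k/\partial\sigma_k=-1/(1-\eta_k)$. So the map is a local diffeomorphism, and the original parameters also lie in a null set.

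Finally, a negative eigenvalue of $V_*$ gives a negative eigenvalue of every $A_k^{-1}V_*$, so that $\chi_k>1>\mu$ for all $k$. If $V_*$ is nonsingular and $\chi_k\to0$, then $A_k^{-1/2}V_*A_k^{-1/2}\to I$, which is (3.6). ∎

**Remarks:** 1. Part (a) covers Powell's choice $\sigma_k\equiv0.2$. For $m=1$, condition (C) only asks that $g''\ne0$ at one feasible point with $Dg\ne0$. For constraints $x^TQ_ix=c_i$, such as spheres and orthogonality constraints, it holds with $w=\bar x$ at any feasible point where $Dg$ has full rank.

2. The proof of (b) shows that $\beta$ need not be generic for runs without backtracking, and that the thresholds need not be generic for runs without damping.

3. Relation (3.6) is Powell's condition (3.11) of [15] for all directions at once, and not only along $s_k$.

We conclude with the counterpart of Theorem 1 of [15]. It needs only $f,g\in C^3$. We write $\operatorname{spr}$ for the spectral radius.

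**Theorem 3.** *Let $\lambda_k\equiv\bar\lambda_k\equiv\lambda\in(0,2)$ with $\lambda\ne1$, and let $x_*$ be a K.-T. point with $V_*$ positive definite. Let $A$ be positive definite with*

$$\operatorname{spr}(I-A^{-1}V_*)<|1-\lambda|,$$

*and suppose that $A-V_*$ or $W_*$ is positive definite. Then for every $\delta>0$ there is a nonempty open set of data $(x_0,B_0)$ whose runs are tame, are never damped, converge to $x_*$, and satisfy $\|A_k-A\|<\delta$ for all $k$.*

**Proof:** There is a unit vector $d_*$ outside the range of $Z_*$ with

$$(3.8)\qquad d_*^TW_*d_*>d_*^TW_*Z_*A^{-1}Z_*^TW_*d_*.$$

If $W_*$ is positive definite, take $d_*$ with $Z_*^TW_*d_*=0$. If $A-V_*$ is positive definite, then (3.8) holds for all nonzero vectors in the range of $Z_*$, and we perturb one of them.

Complete the columns of $Z_*$ and $d_*$ to a basis of $\mathbf R^n$. In this basis define a symmetric $B_*$ with $Z_*^TB_*Z_*=A$ and $B_*d_*=W_*d_*$. Take a large multiple of the identity as the diagonal block of the $m-1$ added vectors, and zero for the remaining entries. By (3.8) and Schur complements, $B_*$ is positive definite.

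Differentiating (1.1) shows that $D_xd(x_*,B_*)$ is nonsingular, because $V_*$ is. Hence $\|d(x,B)\|$ and $\|x-x_*\|$ are comparable near $(x_*,B_*)$. There are also points $x_0$ arbitrarily near $x_*$ for which $d(x_0,B_*)$ is a positive multiple of $d_*$. At these points $\omega_0=\|(W_0-W_*)d_*\|$ is arbitrarily small. So for every $\epsilon'>0$ the conditions

$$d_0\ne0,\qquad \|e_0\|,\ \|B_0-B_*\|,\ \omega_0<\epsilon'$$

define a nonempty open set. Start in this set, with $\epsilon'$ much smaller than a small number $\epsilon$.

The matrix $R_*:=(B_*-W_*)Z_*A^{-1}Z_*^T$ has the same nonzero eigenvalues as $I-A^{-1}V_*$. Choose a vector norm $|\cdot|$ whose operator norm satisfies $|R_*|<|1-\lambda|$.

Suppose that $d_i\neq0$ and $\|e_i\|,\|B_i-B_*\|,\omega_i<\epsilon$ for all $i\le k$. These steps are undamped, since $\eta_i=1+O(\epsilon)$. By (2.1)–(2.3),

$$\|d_{i+1}\|=(|1-\lambda|+O(\epsilon))\|d_i\|,\qquad B_{i+1}-B_i=O(\omega_i),$$

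$$r_{i+1}=R_*r_i+O(\epsilon\|r_i\|+\|d_i\|^2).$$

For small $\epsilon$ we therefore have $d_{k+1}\ne0$, and there is a $\vartheta<1$, independent of $k$, with

$$\|d_{i+1}\|\le\vartheta\|d_i\|,\qquad \frac{|r_{i+1}|}{\|d_{i+1}\|}\le\vartheta\frac{|r_i|}{\|d_i\|}+O(\|d_i\|).$$

It follows that $\sum_{i\le k+1}(\omega_i+\|d_i\|)=O(\epsilon')$, uniformly in $k$. Hence $\|e_{k+1}\|$, $\|B_{k+1}-B_*\|$ and $\omega_{k+1}$ are $O(\epsilon')$, and for small $\epsilon'$ the induction continues. Thus $d_k\to0$, $x_k\to x_*$, and $\|B_k-B_*\|=O(\epsilon')$ for all $k$. Taking $\epsilon'$ small proves the theorem. ∎

**Remarks:** 4. Take $A=V_*/a$ with $1-|1-\lambda|<a<1$. Theorem 3 then shows that, for $\lambda\neq1$, the bound $|1-\lambda|$ cannot be lowered at any K.-T. point satisfying the sufficient condition. If $W_*$ is positive definite, values $1<a<1+|1-\lambda|$ are allowed as well, so both ends of the interval are sharp. In particular, $\lambda=1$ is the only constant stepsize in $(0,2)$ for which (3.6) holds almost surely.

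5. In the setting of Theorem 2 with constant stepsize $\lambda\ne1$, a K.-T. point with nonsingular $V_*$ is the limit of tame runs from a set of positive measure if and only if it is a local minimizer. For $\lambda=1$, local convergence is classical when $W_*$ is positive definite [2]. We make no claim of attraction for $\lambda=1$ and indefinite $W_*$.

6. The frozen Jacobian of [15] does not determine the stability of the BFGS method. Let $\lambda>\sqrt2$, let $W_*$ be positive definite, and take $A=V_*/a$ with $2/\lambda<a<\lambda$. For small $\delta$, along the runs of Theorem 3 every frozen map $x\mapsto x+\lambda d(x,B_k)$ has at $x_*$ a Jacobian with an eigenvalue near $1-\lambda a<-1$. Yet an open set of runs converges to $x_*$. By (3.5), the matrix that governs stability is $K_k$, which belongs to the full step, whatever stepsize is actually taken.

## References

1. Boggs, P.T., Tolle, J.W.: Convergence properties of a class of rank-two updates. *SIAM J. Optimization* **4**, 262–287 (1994)
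2. Boggs, P.T., Tolle, J.W.: Sequential quadratic programming. *Acta Numerica* **4**, 1–51 (1995)
3. Boggs, P.T., Tolle, J.W., Wang, P.: On the local convergence of quasi-Newton methods for constrained optimization. *SIAM J. Control and Optimization* **20**, 161–171 (1982)
4. Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numerical Analysis* **26**, 727–739 (1989)
5. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Convergence of quasi-Newton matrices generated by the symmetric rank one update. *Math. Programming* **50**, 177–195 (1991)
6. Fletcher, R.: A new approach to variable metric algorithms. *Computer Journal* **13**, 317–322 (1970)
7. Ge, R.-P., Powell, M.J.D.: The convergence of variable metric matrices in unconstrained optimization. *Math. Programming* **27**, 123–143 (1983)
8. Han, S.P.: A globally convergent method for nonlinear programming. *J. Optimization Theory and Applications* **22**, 297–309 (1977)
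9. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. *Math. Programming* **176**, 311–337 (2019)
10. Lewowicz, J.: Lyapunov functions and topological stability. *J. Differential Equations* **38**, 192–209 (1980)
11. Muşat, A.-A., Boumal, N.: Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804 (2025)
12. Muşat, A.-A., Boumal, N.: A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782 (2026)
13. Powell, M.J.D.: The convergence of variable metric methods for nonlinearly constrained optimization calculations. In: Nonlinear Programming 3. Mangasarian, O.L., Meyer, R.R., Robinson, S.M. (eds.), pp. 27–63. New York: Academic Press 1978
14. Rodomanov, A., Nesterov, Yu.: New results on superlinear convergence of classical quasi-Newton methods. *J. Optimization Theory and Applications* **188**, 744–769 (2021)
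15. Stoer, J., Tapia, R.A.: The local convergence of sequential quadratic programming methods. Technical Report 87-4, Mathematical Sciences Department, Rice University, Houston, 1987
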